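\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Communicating Lists With Zero Error Using Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter holds $K$ out of $M$ messages, and the receiver must name $L$ messages, at least $T$ of which are held by the transmitter. We ask for success with probability one, for every list, when the terminals share entanglement. For every discrete memoryless channel with positive zero-error capacity, and for $T=o(n)$ and $L/T\to\infty$ at block length $n$, we show that the threshold for the rate $\lim\frac Tn\log\frac{MT}{KL}$ is Shannon's zero-error feedback capacity, although no feedback is used. This threshold is a linear program and can exceed the Lov\'asz bound by any amount. Without entanglement, and for $K\le M/2$, the exponent of $K$ must be added to the rate. The main tool is an entangled substitute for a random codebook. It is larger than the counting bound by only a logarithmic factor, it never fails to cover, and the receiver obtains all of it from one of thirteen measurements.
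\end{abstract}

\section{Introduction}

In zero-error communication \cite{Shannon} the receiver has to be right for every channel output that can occur. No general formula for the best rate is known. Shared entanglement can increase the number of messages that can be sent \cite{CLMW}, but the rate remains at most $\log\vartheta$, where $\vartheta$ is the Lov\'asz number of the confusability graph \cite{Lovasz,Beigi,DSW}. The problem becomes tractable when the receiver may output a list. Elias \cite{Elias} showed that long lists achieve a rate $C^*$ given by a linear program. If the zero-error capacity is positive, $C^*$ is also the zero-error capacity with feedback \cite{Shannon}.

Ko\c{c}ak and Erkip \cite{KE} placed a list at the transmitter as well. In their model the transmitter holds $K$ of $M$ messages, for instance the free resource blocks of a network, and the receiver must output $L$ messages that include $T$ of them. They defined the rate $\mathcal R=\lim\frac Tn\log\frac{MT}{KL}$ and compared it with the Shannon capacity. Their necessary and sufficient conditions agree for $T=1$, where the two list sizes matter only through the product $KL$. Their error probability is an average over a uniformly random list, and it tends to zero without being zero.

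We ask whether the same rate governs codes that never fail. For classical codes it does not. If $L=T=1$, the messages that the decoder can ever output must meet every $K$-set, so there are at least $M-K+1$ of them rather than about $M/K$. Shared randomness does not help, because a random codebook is occasionally bad.

We show that entanglement removes this obstruction, even over a noisy channel. If the channel has positive zero-error capacity, $T=o(n)$ and $L/T\to\infty$, then entanglement-assisted zero-error codes exist when $\mathcal R<C^*$ and do not exist when $\mathcal R>C^*$. There is no restriction on the growth of $M$ or $K$. Over the same channels we obtain a corresponding result for an arbitrary rule of acceptance.

The closest earlier results are the following. Cubitt, Leung, Matthews and Winter \cite{CLMW} obtained linear programs, among them $C^*$, for zero-error coding and exact channel simulation with arbitrary non-signalling correlations. Such correlations are in general stronger than entanglement. Tavakoli \cite{Tavakoli} recently proved that a noiseless ternary message with entanglement has an unbounded advantage over classical messages, and that it is essential for the receiver's measurement to depend on the message. This dependence is the main difficulty over a noisy channel. Above $\log\vartheta$ the receiver cannot always identify the message, and it cannot try incompatible measurements for several candidates. In our construction four bits select the measurement, whatever the rate. The rest of the message is only a pointer into the outcome, so it can be list decoded.

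\subsection{Notation}
\begin{itemize}
\item We write $[k]=\{1,\dots,k\}$, and $\binom{[M]}{k}$ for the family of $k$-subsets of $[M]$. Sequences are bold, and logarithms are natural.
\item Hilbert spaces are complex and finite-dimensional. An operator is \emph{positive} if it is positive semidefinite. It is \emph{supported on} a projection $P$ if $X=PXP$.
\item The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Identity factors in tensor products are omitted when they are clear.
\item A measurement is a family of positive operators with sum $I$. If the two halves of the maximally entangled state on $H\otimes H$ are measured with $\{E_u^{\mathsf T}\}$ and $\{\Omega_v\}$, then the outcome $(u,v)$ has probability $\tr(E_u\Omega_v)/\dim H$.
\end{itemize}

\section{Problem Definition}

The terminals are joined by a discrete memoryless channel $(\mathcal X,\mathcal Y,W)$. We write $x\to y$ if $W(y|x)>0$, and likewise for sequences. The channel has positive zero-error capacity exactly when two of its inputs have no common output. Its fractional packing number is
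\begin{equation}\label{alpha}
\alpha=\max\Big\{\sum_x v(x): v\ge0,\ \sum_{x:\,x\to y}v(x)\le1\ \ \forall y\Big\}
=\min\Big\{\sum_y w(y): w\ge0,\ \sum_{y:\,x\to y}w(y)\ge1\ \ \forall x\Big\},
\end{equation}
where the equality is linear programming duality. We put $C^*=\log\alpha$. Throughout, $1\le T\le\min\{K,L\}$ and $\max\{K,L\}\le M$.

\begin{definition}
An entanglement-assisted $(M,K,L,T,n)$ \emph{list encoding/decoding (LED) code} consists of:
\begin{itemize}
\item A state shared by the terminals, which does not depend on the list. The dimension of the receiver's part is denoted by $d$.
\item For each list $\Lambda\in\binom{[M]}K$, a measurement of the transmitter's part. Its outcome $\mathbf x\in\mathcal X^n$ is the channel input.
\item For each channel output $\mathbf y\in\mathcal Y^n$, a measurement $\{\Omega^{\mathbf y}_{\mathcal L}\}$ of the receiver's part. Its outcome $\mathcal L\in\binom{[M]}L$ is the decoded list.
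\end{itemize}
\end{definition}

\begin{definition}
The code is \emph{zero-error} if, for every $\Lambda$, we have $|\mathcal L\cap\Lambda|\ge T$ with probability one. Parameters $M,K,L,T$ depending on $n$ form a \emph{feasible family} if a zero-error code exists for all large $n$.
\end{definition}

\begin{remark}
The codes of \cite{KE} have $d=1$. A zero-error code with shared randomness also yields one with $d=1$, by fixing the randomness.
\end{remark}

With $M,K,T$ understood, let
\[
p(L)=\binom ML^{-1}\sum_{i=T}^{\min\{K,L\}}\binom Ki\binom{M-K}{L-i}.
\]
This is the probability that $|\mathcal L\cap\Lambda|\ge T$ when one of the two lists is fixed and the other is uniform.

\section{Necessary and Sufficient Conditions for Zero Error}

Theorem~\ref{book} constructs the codebook and does not involve the channel. Theorem~\ref{suff} combines it with list decoding to give a sufficient condition, and Theorem~\ref{nec} gives necessary conditions. All three are non-asymptotic.

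\begin{theorem}[A codebook that always covers]\label{book}
There is an absolute constant $c_0$ with the following property. For every nonempty finite set $\mathcal S$ and every $0<\mu\le1$, there are an integer
\[
J\le\frac{c_0}{\mu}\log\frac2\mu,
\]
a maximally entangled state, and thirteen projective measurements for the receiver, each with outcomes $(s_1,\dots,s_J)\in\mathcal S^J$, such that the following holds. For every $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\ge\mu|\mathcal S|$, the transmitter has a measurement with outcomes $(a,j)\in[13]\times[J]$ such that, if the receiver performs measurement $a$, then $s_j\in\mathcal A$ with probability one.
\end{theorem}

The receiver's space has two parts. The second part carries an ordinary protocol with a small failure operator. It combines the column method and the randomizing measurement of remote state preparation, both described in \cite{BHLSW}. The first part controls unitaries acting on the second, and these let the transmitter cancel the failure operator exactly. The controls commute, so one measurement serves all of them at once.

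\begin{IEEEproof}
The receiver's space $H$ will be a tensor product of $J$ copies of $\mathbb C^{\mathcal S}$, called \emph{ports}, and some auxiliary factors. Each measurement is specified by a unitary $U$: the receiver applies $U^\dagger$ and reads every port in the standard basis.

Given $\mathcal A$, let $P_j$ be the projection onto the basis states in which port $j$ holds an element of $\mathcal A$. Let $\mathcal K$ be the convex cone generated by the positive operators that are supported on $UP_jU^\dagger$ for some port $j$ and one of the thirteen unitaries $U$. It suffices to prove that
\begin{equation}\label{goal}
I\in\mathcal K .
\end{equation}
Indeed, (\ref{goal}) gives $I=\sum_{a,j}E_{a,j}$, where $E_{a,j}$ is positive and supported on $UP_jU^\dagger$ for the $a$th unitary. The transmitter measures $\{E_{a,j}^{\mathsf T}\}$. Every outcome with $s_j\notin\mathcal A$ then has probability zero.

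\emph{Codebook Generation:} Put
\[
q=\lceil 2/\mu\rceil,\qquad N=\lceil 2q\log q\rceil,\qquad k=\lceil c_1\log(2/\mu)\rceil,
\]
where $c_1$ is a large absolute constant fixed below. None of the spaces and unitaries that we choose depends on $\mathcal A$.

By Proposition~\ref{kashin} there are a space $G$, made of one port and an auxiliary factor, and a projection $\Pi$ on $G$ of rank $r=(\dim G)/q$, such that for every admissible $\mathcal A$
\begin{equation}\label{angle}
\Pi P\Pi\ge\frac{\mu}{400}\,\Pi .
\end{equation}
Here $P$ projects onto the states whose port is in $\mathcal A$. Let $H_1=G^{\otimes N}$, and number its ports $1,\dots,N$. For $j\in[N]$, a subscript $j$ on an operator of $G$ means that it acts on the $j$th factor.

Next take $q$ ports, and let $Q$ project onto the states in which at least one of them is in $\mathcal A$. The rank of $Q$ is at least a fraction $1-e^{-2}>3/4$ of the dimension. Apply Proposition~\ref{kashin} with density $3/4$ and two parts. It gives a space $G'$, made of these ports and an auxiliary factor, and projections with $\Theta_1+\Theta_2=I$ and $\Theta_tQ\Theta_t\ge\beta\Theta_t$ for every admissible $\mathcal A$, where $\beta=3/1600$. Let $Z=\Theta_1-\Theta_2$, a Hermitian unitary. Then
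\begin{equation}\label{F}
F:=I-\tfrac12(Q+ZQZ)=I-\Theta_1Q\Theta_1-\Theta_2Q\Theta_2
\quad\text{satisfies}\quad 0\le F\le(1-\beta)I .
\end{equation}
Let $H_2=(G')^{\otimes k}$ and $H=H_1\otimes H_2$. The number of ports is $J=N+kq=O(\mu^{-1}\log(2/\mu))$.

We need one more unitary on $H_1$. Let $\Pi_0=(I-\Pi)^{\otimes N}$, which has rank $(q-1)^Nr^N$ and is orthogonal to $\Pi_1$. Since $(1-1/q)^{N+1}\le q^{-2}$, we have $(q-1)^{N+1}\le q^{N-1}$. Hence we may fix a projection $\Xi$ on $G^{\otimes(N-1)}$ of rank $(q-1)^Nr^{N-1}$. Then $\Pi\otimes\Xi$ has the same rank as $\Pi_0$, and $(I-\Pi)\otimes\Xi$ has rank $(q-1)^{N+1}r^N\le q^{N-1}r^N=\rank\Pi_1$. So there is a unitary $O$ on $H_1$ with
\begin{equation}\label{O}
O(\Pi\otimes\Xi)O^\dagger=\Pi_0,\qquad O\big((I-\Pi)\otimes\Xi\big)O^\dagger\le\Pi_1 .
\end{equation}

\emph{Decoding:} Since $\dim H_2\ge2^k$, Proposition~\ref{steer} applies to $H_2$ when $c_1$ is large. Let $g_0=I,g_1,g_2$ be its unitaries. For $g\in\{\pm g_0,\pm g_1,\pm g_2\}$ and $j\in[N]$ define
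\[
U_j(g)=\Pi_j\otimes g+(I-\Pi_j)\otimes I,\qquad U(g)=U_1(g)\cdots U_N(g).
\]
The thirteen unitaries are the six operators $U(g)$, the six operators $(O\otimes I)U_1(g)$, and $I\otimes Z^{\otimes k}$. One of them is $U(g_0)=I$. For fixed $g$ the operators $U_i(g)$ commute with each other, and $U_i(g)$ commutes with $P_j$ for $i\ne j$. Therefore
\begin{equation}\label{commute}
U(g)P_jU(g)^\dagger=U_j(g)P_jU_j(g)^\dagger\qquad(j\in[N]).
\end{equation}

\emph{Encoding, main terms:} Fix $\mathcal A$. We claim that
\begin{equation}\label{bulk}
\Delta\otimes(I-F^{\otimes k})\in\mathcal K\qquad\text{for every positive $\Delta$ on $H_1$.}
\end{equation}
By (\ref{F}) and telescoping, the left side equals
\[
\sum_{i=1}^k\Delta\otimes F^{\otimes(i-1)}\otimes\tfrac12(Q+ZQZ)\otimes I^{\otimes(k-i)} .
\]
Split $Q$ according to which of its $q$ ports is the first one in $\mathcal A$. This shows that the tensor product of $Q$ with any positive operator is a sum of positive operators, each supported on some $P_j$. So the terms with $Q$ belong to $\mathcal K$ by way of the unitary $I$. The terms with $ZQZ$ are conjugates by $I\otimes Z^{\otimes k}$ of terms of the same kind, with $ZFZ$ in place of $F$. This proves (\ref{bulk}).

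\emph{Encoding, correction terms:} On $G$ let $V=P\Pi(\Pi P\Pi)^{-1}$, where the inverse is taken on the range of $\Pi$ and extended by zero. Then $PV=V=V\Pi$ and $\Pi V=\Pi$. Also $V^\dagger V=(\Pi P\Pi)^{-1}$, so $\|V\|^2\le400/\mu$ by (\ref{angle}). Put $V'=(I-\Pi)V$ and $D=V'V'^\dagger$. Then
\begin{equation}\label{D}
0\le D\le\frac{400}\mu\,(I-\Pi),\qquad U_j(g)V_j=\Pi_j\otimes g+V'_j\otimes I .
\end{equation}
Let $X$ be a positive operator on $H$ supported on $\Pi_j$, where $j\in[N]$. Averaging over a sign removes the cross terms:
\begin{equation}\label{sign}
\frac12\sum_{\pm}U_j(\pm g)V_jXV_j^\dagger U_j(\pm g)^\dagger
=(I\otimes g)X(I\otimes g)^\dagger+V'_jXV_j'^\dagger .
\end{equation}
Each summand on the left is positive and supported on $U_j(\pm g)P_jU_j(\pm g)^\dagger$.

Now let $\Pi'\le\Pi_j$ be a projection on $H_1$, let $B$ be Hermitian and supported on $\Pi'$, and let $Y$ be a traceless Hermitian operator on $H_2$. Assume that
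\begin{equation}\label{small}
3c_2\|B\|\,\|Y\|\le1,
\end{equation}
with $c_2$ from Proposition~\ref{steer}, and let $Y_0,Y_1,Y_2$ be the operators given there. Then $X_i=\frac13\Pi'\otimes I+B\otimes Y_i$ is positive. Apply (\ref{sign}) with $X=X_i$ and $g=g_i$, and sum over $i=0,1,2$. Since $\sum_iY_i=0$ and $\sum_ig_iY_ig_i^\dagger=Y$, the result is
\begin{equation}\label{sum}
\big(\Pi'+V'_j\Pi'V_j'^\dagger\big)\otimes I+B\otimes Y .
\end{equation}
For $\Pi'=\Pi_j$ this lies in $\mathcal K$ by (\ref{commute}). For $j=1$ and $\Pi'=\Pi\otimes\Xi$, its conjugate by $O\otimes I$ lies in $\mathcal K$ by way of the unitaries $(O\otimes I)U_1(g)$. Define $D_0=O(D\otimes\Xi)O^\dagger$. Using (\ref{O}), we have shown that for every $j\in\{0,1,\dots,N\}$
\begin{equation}\label{wire}
(\Pi_j+D_j)\otimes I+B\otimes Y\in\mathcal K
\end{equation}
whenever $B$ is Hermitian and supported on $\Pi_j$, $Y$ is traceless and Hermitian, and (\ref{small}) holds.

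\emph{Error Analysis:} Call an operator $\Sigma$ on $H_1$ \emph{split} if $\Sigma=\sum_{j=0}^N\Sigma^{(j)}$ with $\Sigma^{(j)}$ positive and supported on $\Pi_j$. In that case $\|\Sigma^{(j)}\|\le\|\Sigma\|$. Sums of split operators are split.

The identity is split. To see this, write $I=\Pi+(I-\Pi)$ in each factor and expand. Every term that contains a factor $\Pi$ is supported on some $\Pi_j$ with $j\ge1$, and the remaining term is $\Pi_0$. For $j\in[N]$, the same expansion in the factors other than the $j$th shows that $D_j$ is split, because $D$ is supported on $I-\Pi$. Finally, $D_0$ is supported on $\Pi_1$ by (\ref{O}) and (\ref{D}). Hence
\[
\Sigma=\sum_{j=0}^N(\Pi_j+D_j)
\]
is split, and $\|\Sigma\|\le\sigma:=401(N+1)/\mu$.

Let $\delta=(1-\beta)^k$. We have $\sigma=O((2/\mu)^3)$, $\delta\le(2/\mu)^{-\beta c_1}$ and $2/\mu\ge2$. So a large absolute constant $c_1$ ensures $6c_2\sigma\delta\le1$, and in particular $\delta\le1/2$. Write $F^{\otimes k}=\tau I+Y$ with $Y$ traceless. By (\ref{F}), $0\le\tau\le\delta$ and $\|Y\|\le\delta$. Put
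\[
\Delta=\frac{\sigma I-\Sigma}{1-\tau}\ge0 .
\]
Both $\sigma I$ and $\Sigma$ are split, and the difference of two positive operators of norm at most $\sigma$ has norm at most $\sigma$. Thus $\Delta=\sum_{j=0}^NB^{(j)}$ with $B^{(j)}$ Hermitian, supported on $\Pi_j$, and of norm at most $2\sigma$. Each pair $(B^{(j)},Y)$ satisfies (\ref{small}). Adding (\ref{bulk}) and the $N+1$ operators (\ref{wire}), we find that $\mathcal K$ contains
\[
\Delta\otimes\big((1-\tau)I-Y\big)+\Sigma\otimes I+\Delta\otimes Y=\sigma I .
\]
This proves (\ref{goal}).
\end{IEEEproof}

\begin{remark}
One measurement would not suffice. Any outcome of positive probability would have to contain an element of every admissible $\mathcal A$, which forces $J>(1-\mu)|\mathcal S|$. With thirteen measurements, $J$ does not depend on $|\mathcal S|$. The first part of Theorem~\ref{nec}, for a noiseless channel and $L=T=1$, gives $13J\ge1/\mu$ whenever $\mu|\mathcal S|$ is an integer. So $J$ is optimal up to the logarithmic factor.
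\end{remark}

\begin{theorem}[Sufficient condition for zero error]\label{suff}
Suppose that the channel has positive zero-error capacity. Let $n\ge5$, let $\ell\le L/T$ be a positive integer, and put $\mu=p(\lfloor L/\ell\rfloor)$. A zero-error entanglement-assisted $(M,K,L,T,n)$ LED code exists if
\begin{equation}\label{cond}
\log\Big(\frac{c_0}\mu\log\frac2\mu\Big)<(n-4)\Big(C^*-\frac{\log|\mathcal Y|}{\ell+1}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Codebook Generation:} Apply Theorem~\ref{book} to $\mathcal S=\binom{[M]}{\lfloor L/\ell\rfloor}$ and $\mu$. For each $\Lambda$, the set $\mathcal A=\{s\in\mathcal S:|s\cap\Lambda|\ge T\}$ has size $\mu|\mathcal S|>0$.

We also need a list code, which we obtain as in \cite{Elias}. Let $v$ attain the maximum in (\ref{alpha}), and draw $J$ words of length $n'=n-4$ with independent letters of law $v/\alpha$. A word can produce a given output sequence with probability at most $\alpha^{-n'}$. The probability that some output sequence can be produced by $\ell+1$ of the words is therefore at most $|\mathcal Y|^{n'}(J\alpha^{-n'})^{\ell+1}$. This is less than one by (\ref{cond}). Fix words for which it does not happen.

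\emph{Encoding:} The transmitter performs the measurement for $\mathcal A$ and obtains $(a,j)$. It sends $a$ in four channel uses, with two inputs that have no common output. It then sends the $j$th word.

\emph{Decoding:} The receiver recovers $a$, performs measurement $a$, and obtains $(s_1,\dots,s_J)$. At most $\ell$ words are consistent with the remaining output. The receiver takes the union of the corresponding sets $s_i$ and pads it to size $L$.

\emph{Error Analysis:} The $j$th word is always consistent with the output, and $|s_j\cap\Lambda|\ge T$ with probability one.
\end{IEEEproof}

\begin{theorem}[Necessary conditions for zero error]\label{nec}
Over any discrete memoryless channel, every zero-error entanglement-assisted $(M,K,L,T,n)$ LED code satisfies
\begin{equation}\label{conv1}
\log\frac1{p(L)}\le nC^* .
\end{equation}
If the receiver's part of the shared state has dimension $d$, then also
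\begin{equation}\label{conv2}
\frac{M-K+1}{M}\cdot\frac KT\cdot\Big(\frac{MT}{eKL}\Big)^T\le d\,\big(1+n\alpha^n\log|\mathcal X|\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The first bound is a non-signalling argument of the kind used in \cite{CLMW}. Let $\rho^\Lambda_{\mathbf x}$ be the receiver's unnormalized state when the list is $\Lambda$ and the channel input is $\mathbf x$. The state $\rho=\sum_{\mathbf x}\rho^\Lambda_{\mathbf x}$ does not depend on $\Lambda$. Let $\Omega^{\mathbf y}(\Lambda)$ be the sum of the operators $\Omega^{\mathbf y}_{\mathcal L}$ with $|\mathcal L\cap\Lambda|\ge T$. Zero error means that
\[
\tr\big(\rho^\Lambda_{\mathbf x}\,\Omega^{\mathbf y}(\Lambda)\big)=\tr\rho^\Lambda_{\mathbf x}\qquad\text{whenever }\mathbf x\to\mathbf y .
\]
Let $w$ attain the minimum in (\ref{alpha}), and put $w(\mathbf y)=\prod_iw(y_i)$. Then
\[
1\le\sum_{\mathbf x}\sum_{\mathbf y:\,\mathbf x\to\mathbf y}w(\mathbf y)\tr\big(\rho^\Lambda_{\mathbf x}\,\Omega^{\mathbf y}(\Lambda)\big)
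\le\sum_{\mathbf y}w(\mathbf y)\tr\big(\rho\,\Omega^{\mathbf y}(\Lambda)\big).
\]
The average of $\Omega^{\mathbf y}(\Lambda)$ over $\Lambda$ is $p(L)I$. Hence $1\le\alpha^np(L)$, which is (\ref{conv1}).

For the second bound, draw $u=1+\lfloor n\alpha^n\log|\mathcal X|\rfloor$ output sequences independently from the law $w(\mathbf y)/\alpha^n$. A given input sequence can produce none of them with probability at most $e^{-u/\alpha^n}<|\mathcal X|^{-n}$. Fix a draw in which every input sequence can produce one. For each drawn $\mathbf y$ the ranges of the operators $\Omega^{\mathbf y}_{\mathcal L}$ span the receiver's space. So we can select at most $d$ lists $\mathcal L$ whose operators have a positive definite sum.

Given $\Lambda$, take $\mathbf x$ with $\rho^\Lambda_{\mathbf x}\ne0$ and a drawn $\mathbf y$ with $\mathbf x\to\mathbf y$. One of the lists selected for $\mathbf y$ occurs with positive probability, and so it contains $T$ elements of $\Lambda$. Thus the $T$-subsets of the selected lists, at most $du\binom LT$ in number, include a subset of every $K$-set. By de Caen's theorem \cite{deCaen}, any family of $T$-subsets of $[M]$ with this property has at least
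\[
\frac{M-K+1}{M-T+1}\binom MT\Big/\binom{K-1}{T-1}
\]
members; for $T=1$ this is immediate. Now (\ref{conv2}) follows from $\binom{K-1}{T-1}=\frac TK\binom KT$, $\binom MT/\binom KT\ge(M/K)^T$ and $\binom LT\le(eL/T)^T$.
\end{IEEEproof}

\section{Rate and Zero-Error Capacity}

We now show that the conditions above meet when $T=o(n)$ and $L/T\to\infty$.

\begin{definition}
As in \cite{KE}, the \emph{rate} of a family is $\mathcal R=\lim_{n\to\infty}\frac Tn\log\frac{MT}{KL}$. We assume that this limit exists, and allow it to be infinite.
\end{definition}

\begin{corollary}\label{cor1}
Suppose that the channel has positive zero-error capacity, $T=o(n)$ and $\mathcal R<C^*$. Let $\ell$ be a fixed positive integer with
\[
\ell+1>\frac{\log|\mathcal Y|}{C^*-\max\{\mathcal R,0\}} .
\]
If $L\ge\ell T$ for all large $n$, and in particular if $L/T\to\infty$, then the family is feasible.
\end{corollary}

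\begin{IEEEproof}
The assumption on the channel gives $C^*\ge\log2$, so the denominator is positive. By Proposition~\ref{tail}, $\mu=p(\lfloor L/\ell\rfloor)$ satisfies
\[
\log\frac1\mu\le T\log(4e\ell)+\max\Big\{T\log\frac{MT}{KL},0\Big\}=n\max\{\mathcal R,0\}+o(n).
\]
Hence (\ref{cond}) holds for all large $n$.
\end{IEEEproof}

\begin{corollary}\label{cor2}
Over any discrete memoryless channel, a feasible family with $T=o(n)$ has $\mathcal R\le C^*$. Suppose in addition that $K\le M/2$, and that $\mathcal R$, $\kappa=\lim\frac1n\log K$ and $\mathcal E=\lim\frac1n\log d$ exist and are finite. Then
\[
\mathcal R+\kappa\le C^*+\mathcal E .
\]
\end{corollary}

\begin{IEEEproof}
The first claim follows from (\ref{conv1}) and the upper bound in Proposition~\ref{tail}. For the second, take logarithms in (\ref{conv2}) and divide by $n$.
\end{IEEEproof}

\begin{remark}
Take $T=1$, $K\le M/2$ and $L\to\infty$, over a channel with positive zero-error capacity. With entanglement, $\frac1n\log\frac M{KL}$ may approach $C^*$. The two list sizes are then interchangeable, as in \cite{KE}, but with no errors at all. Without entanglement the limit of $\frac1n\log\frac ML$ is at most $C^*$, and the transmitter's list brings no gain in rate.
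\end{remark}

\begin{remark}
Consider a scheme that first turns the channel into a noiseless link by a zero-error code and then runs any entanglement-assisted protocol over that link. The link carries at most $\vartheta^n$ messages \cite{Beigi,DSW}. By (\ref{conv1}) for the link, such a scheme has $\mathcal R\le\log\vartheta$ when $T=o(n)$. For the pentagon channel $\vartheta=\sqrt5$ \cite{Lovasz}, while Corollary~\ref{cor1} reaches $\log(5/2)$.

The gap can be arbitrarily large. Put a noiseless bit in parallel with the channel on $u\ge3$ symbols that outputs a random unordered pair containing its input. Then $\vartheta=2$ and $\alpha=u$.

Some list at the receiver is needed for this gain. If $L=T=1$, then $\lfloor M/K\rfloor$ disjoint lists act as ordinary messages, and $\mathcal R\le\log\vartheta$.
\end{remark}

The overlap criterion can be replaced by any rule of acceptance. Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set $\mathcal S$. The transmitter holds $\mathcal A\in\mathcal F$, and the receiver must output at most $\ell$ elements of $\mathcal S$, one of which is in $\mathcal A$. Let $\lambda$ be the fractional covering number of $\mathcal F$, that is, the least total mass of weights $z\ge0$ on $\mathcal S$ with $\sum_{s\in\mathcal A}z(s)\ge1$ for all $\mathcal A\in\mathcal F$.

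\begin{corollary}\label{cor3}
Over a channel with positive zero-error capacity, this task has a zero-error entanglement-assisted code of length $n\ge5$ if (\ref{cond}) holds with $\mu=1/\lambda$. It has one only if $\log(\lambda/\ell)\le nC^*$. Neither condition involves $|\mathcal S|$ or $|\mathcal F|$.
\end{corollary}

\begin{IEEEproof}
Choose optimal weights that are rational, and repeat each element of $\mathcal S$ in proportion to its weight. Every $\mathcal A\in\mathcal F$ then has density at least $1/\lambda$, and the proof of Theorem~\ref{suff} applies. Conversely, in the notation of Theorem~\ref{nec}, put
\[
z(s)=\sum_{\mathbf y}w(\mathbf y)\sum_{\mathcal L\ni s}\tr(\rho\,\Omega^{\mathbf y}_{\mathcal L}).
\]
The argument for (\ref{conv1}) shows that every $\mathcal A\in\mathcal F$ has weight at least one. The total weight is at most $\ell\alpha^n$.
\end{IEEEproof}

\section{Conclusions}

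For discrete memoryless channels with positive zero-error capacity, and for $T=o(n)$ and $L/T\to\infty$, we have determined the rate threshold for communicating every list without error by means of entanglement. It is Shannon's zero-error feedback capacity $C^*$. The result rests on a codebook that never fails to cover and whose measurement depends on only four bits.

Several cases are not settled here: channels in which every two inputs are confusable, overlaps $T$ of order $n$ or larger, bounded $L/T$, and the boundary $\mathcal R=C^*$. We have also made no attempt to match the lower bound on entanglement in Corollary~\ref{cor2}.

\appendix

This appendix proves the three auxiliary facts used above. The first is a standard random decomposition of Kashin type.

\begin{prop}\label{kashin}
Let $\mathcal P$ be a family of coordinate projections on $\mathbb C^h$, each of rank at least $\mu h$, where $0<\mu\le1$. Let $q\ge3/(2\mu)$ be an integer. For some $m$ there are projections $\Theta_1,\dots,\Theta_q$ of equal rank on $\mathbb C^h\otimes\mathbb C^m$, with sum $I$, such that
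\[
\Theta_t(P\otimes I)\Theta_t\ge\frac\mu{400}\,\Theta_t\qquad\text{for all }t\in[q],\ P\in\mathcal P .
\]
\end{prop}

\begin{IEEEproof}
Let $m$ be a multiple of $q$, and put $\nu=hm$ and $r=\nu/q$. Divide the columns of a uniformly random real orthogonal $\nu\times\nu$ matrix into $q$ equal groups, and let $\Theta_t$ project onto the span of group $t$. Each span is distributed as the column space of a $\nu\times r$ matrix $\Gamma$ with independent standard real Gaussian entries.

For such a matrix with $\nu'\ge r$ rows and any $b>0$, the least singular value is at least $\sqrt{\nu'}-\sqrt r-b$ and the largest is at most $\sqrt{\nu'}+\sqrt r+b$. Each bound fails with probability at most $e^{-b^2/2}$ \cite[Theorem II.13]{DS}. Take $b=\sqrt r/10$, so that $\sqrt r+b\le0.9\sqrt{\mu\nu}$. Apply the bounds to $\Gamma$ and to the rows selected by $P\otimes I$. Except with probability $2e^{-r/200}$, all vectors $z$ satisfy
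\[
\|(P\otimes I)\Gamma z\|\ge0.1\sqrt{\mu\nu}\,\|z\|,\qquad\|\Gamma z\|\le2\sqrt\nu\,\|z\| .
\]
These give the required inequality for one pair $(t,P)$. There are at most $q2^h$ pairs, so the union bound applies when $m$ is large.
\end{IEEEproof}

The next proof transfers a spectral gap from the Frobenius norm to the trace norm. The use of the Powers--St{\o}rmer inequality for this purpose is a familiar device in operator algebras.

\begin{prop}\label{steer}
Let $c_2=12800$. In every sufficiently large dimension $h$ there are unitaries $g_0=I,g_1,g_2$ with the following property. For every traceless Hermitian $Y$ there are Hermitian $Y_0,Y_1,Y_2$ with
\[
\sum_{i=0}^2Y_i=0,\qquad\sum_{i=0}^2g_iY_ig_i^\dagger=Y,\qquad\|Y_i\|\le c_2\|Y\| .
\]
\end{prop}

\begin{IEEEproof}
For independent Haar unitaries $g_1,g_2$, consider the map $X\mapsto\frac14\sum_{i=1}^2(g_iXg_i^\dagger+g_i^\dagger Xg_i)$. Hastings \cite{Hastings} proved that its norm on the traceless matrices, with respect to $\|\cdot\|_2$, tends to $\sqrt3/2$ in probability as $h\to\infty$. Fix $g_1,g_2$ for which this norm is at most $0.9$. Then every Hermitian $X$ satisfies
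\begin{equation}\label{gap}
\sum_{i=1}^2\|g_i^\dagger Xg_i-X\|_2^2\ge\frac25\Big(\tr X^2-\frac{(\tr X)^2}h\Big).
\end{equation}

We claim that every Hermitian $A$ satisfies
\begin{equation}\label{poincare}
\min_{t\in\mathbb R}\|A-tI\|_1\le6400\sum_{i=1}^2\|g_i^\dagger Ag_i-A\|_1 .
\end{equation}
We may assume that $A$ is not scalar. Subtract a median eigenvalue, rescale, and change the sign if necessary. Then $\|A\|_1=1$, and the positive part $A_+$ has rank at most $h/2$ and trace at least $1/2$. For $X=A_+^{1/2}$, Cauchy--Schwarz gives $(\tr X)^2\le\frac h2\tr X^2$. So by (\ref{gap}), $\|g_i^\dagger Xg_i-X\|_2^2\ge1/20$ for some $i$. Put $A'=g_i^\dagger Ag_i$ and $\epsilon=\|A-A'\|_1$. The Powers--St{\o}rmer inequality \cite{PS} states that $\|S^{1/2}-S'^{1/2}\|_2^2\le\|S-S'\|_1$ for positive $S,S'$. It gives $\|A_+-A'_+\|_1\ge1/20$.

Let $E$ project onto the range of $A_+$, and write $A'=A'_+-A'_-$. Since $\tr(EA)=\tr A_+=\tr A'_+$,
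\[
\tr\big((I-E)A'_+\big)+\tr(EA'_-)=\tr\big(E(A-A')\big)\le\epsilon ,
\]
and both terms on the left are nonnegative. Moreover,
\[
A_+-A'_+=E(A-A')E-EA'_-E-(I-E)A'_+-EA'_+(I-E).
\]
The first two terms have trace norm at most $\epsilon$ each. The last two have trace norm at most $\|(I-E)(A'_+)^{1/2}\|_2\|(A'_+)^{1/2}\|_2\le\sqrt\epsilon$ each. Thus $2\epsilon+2\sqrt\epsilon\ge1/20$, so $\epsilon\ge1/6400$. This proves (\ref{poincare}).

Now fix $Y$, and consider the compact convex set of operators $\sum_{i=1}^2(g_iY_ig_i^\dagger-Y_i)$ with $Y_i$ Hermitian and $\|Y_i\|\le6400\|Y\|$. Its support function at a Hermitian $A$ is $6400\|Y\|\sum_i\|g_i^\dagger Ag_i-A\|_1$. Since $Y$ is traceless, $\tr(AY)\le\|Y\|\min_t\|A-tI\|_1$, which is at most the support function by (\ref{poincare}). So $Y$ belongs to the set. Take the corresponding $Y_1,Y_2$ and put $Y_0=-Y_1-Y_2$.
\end{IEEEproof}

\begin{prop}\label{tail}
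For every positive integer $\ell\le L/T$,
\[
\Big(\frac1{4e\ell}\min\Big\{1,\frac{KL}{MT}\Big\}\Big)^T\le p(\lfloor L/\ell\rfloor)\le p(L)\le\Big(\frac{eKL}{MT}\Big)^T .
\]
\end{prop}

\begin{IEEEproof}
The middle inequality is clear. A union bound over the $T$-subsets of the decoded list gives $p(L)\le\binom LT(K/M)^T$, and hence the upper bound.

For the lower bound put $b=\lfloor L/(\ell T)\rfloor\ge L/(2\ell T)$. Draw $T$ groups of $b$ independent uniform elements of $[M]$, and extend their union at random to a uniform set of size $\lfloor L/\ell\rfloor$. Try to pick one new element of $\Lambda$ from each group in turn. After $i$ successes, the next attempt succeeds with probability
\[
1-\Big(1-\frac{K-i}M\Big)^b\ge\frac12\min\Big\{1,\frac{b(K-i)}M\Big\}\ge\frac{T-i}{T}\cdot\frac1{4\ell}\min\Big\{1,\frac{KL}{MT}\Big\}.
\]
Multiply over $i=0,\dots,T-1$ and use $T!\ge(T/e)^T$.
\end{IEEEproof}

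\end{document}
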